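# The polynomial-time price of covariate shift in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best rate that a polynomial-time estimator can attain for high-dimensional linear regression over the $\ell_1$-ball under covariate shift, given $n$ labeled source samples and $m$ unlabeled target samples. When the likelihood ratio is bounded by $B$, the minimax rate is that of $n/B$ labeled target samples, and it is attainable with no information about the target. In polynomial time, this effective sample size falls to $\min\{n/B,\ n/B^2+m\}$. When the ratio has second moment at most $V^2$, it falls from $n/V^2$ to $\min\{n/V^2,\ \sqrt n/V^2+m\}$. The upper bounds are attained by convex programs. The lower bounds match them up to factors $n^{o(1)}$, apply to arbitrary predictors, and hold in a well-specified model with Gaussian noise. They assume the planted clique conjecture when $m=0$, and a two-block version of it for general $m$. In particular, without target data, unweighted constrained least squares is optimal among efficient methods, although it is far from minimax. The same polynomial-time rates hold for trace-norm regression.

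## 1 Introduction

Prediction rules are often fitted on one population and used on another. Under *covariate shift*, the two populations share a regression function, but the covariates follow a source distribution $P$ in training and a target distribution $Q$ in use. The classical correction weights each sample by the likelihood ratio $dQ/dP$ [20]. This ratio is seldom known, so it is important to understand when one can do without it.

Ma, Pathak and Wainwright [16] answered this question for reproducing kernel Hilbert spaces. If the ratio is at most $B$, then unweighted kernel ridge regression performs as well as if it had been given $n/B$ samples from $Q$, and this is optimal. They also showed that norm-constrained least squares can be much worse. Later work has supported the view that a well-specified model needs no reweighting [12, 13].

High-dimensional linear regression is the first extension proposed in [16], and it raises three questions. Is there an efficient method that uses only source data and has effective sample size $n/B$? If not, how far can least squares be improved? And how much information about the target closes the gap?

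### 1.1 Contributions and overview

We answer these questions for bounded covariates and an $\ell_1$-bounded coefficient vector. Without shift, this problem is computationally easy: the constrained Lasso attains the minimax rate $n^{-1/2}$ up to a logarithm. We therefore write the rate under shift as $(1+n_{\rm eff})^{-1/2}$. Our results give the following values of the effective sample size $n_{\rm eff}$, up to factors $n^{o(1)}$.

| Estimators | Ratio at most $B$ | Second moment at most $V^2$ |
|---|---|---|
| unrestricted, any $m$ | $n/B$ | $n/V^2$ |
| polynomial time, $m=0$ | $n/B^2$ | $\sqrt n/V^2$ |
| polynomial time, general $m$ | $\min\{n/B,\ n/B^2+m\}$ | $\min\{n/V^2,\ \sqrt n/V^2+m\}$ |

The first row is unconditional (Theorem 1) and serves as a benchmark. The other rows are attained by two convex programs (Theorem 2). Our main result is the matching lower bound (Theorem 3). The second row uses the standard planted clique conjecture, and the third uses its two-block version. Three consequences follow.

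- **The kernel guarantee has no efficient analogue.** If $B=n^\beta$ with $1/2<\beta<1$, the minimax risk tends to zero, but no efficient source-only estimator is uniformly consistent. A constant $\chi^2$-divergence already slows the best efficient source-only rate from $n^{-1/2}$ to $n^{-1/4}$.
- **Least squares is optimal without target data.** This holds for every family of shifts defined by a concave bound on $Q(A)$ in terms of $P(A)$ (Corollary 4).
- **Unlabeled target data have a precise computational value.** They do not change the minimax rate. For efficient methods, each one is worth a labeled target sample until the statistical limit is reached. By contrast, exact knowledge of the source distribution does not help (Corollary 2).

### 1.2 Related work

Sharp statistical rates under covariate shift are known for kernel and elliptical classes [16, 19], parametric models [12] and smoothness classes [23]. Yamamoto and Wainwright [22] use unlabeled target data to reweight implicitly. These works do not give computational lower bounds.

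For sparse regression, Pathak and Ma [18] showed that the Lasso is sub-optimal on poorly conditioned designs, and gave an efficient optimal method when the design has full column rank. Kelner et al. [15] recover sparse vectors efficiently when a subset of the rows has the restricted isometry property. We impose no such condition on either distribution.

Amortila, Cao and Krishnamurthy [1] introduced disagreement-based regression, a source-only method for finite classes, and raised the question of its computational cost. The estimator in Theorem 1 is a multiscale variant of theirs. The weights in Theorem 2 follow the ideas of kernel mean matching [14], discrepancy minimization [8] and approximate balancing [2]. The new point about these weights is that their use of target data cannot be improved.

Known computational gaps for sparse regression [7, 24] are present without any shift, whereas here the shift creates the gap. A related quadratic gap is known in restricted computational models for margin halfspaces with label noise [10]. Planted clique reductions in statistics go back to Berthet and Rigollet [4]. Our covariates follow a noisy version of the planted biclique distribution of Feldman et al. [11]. One step of our reduction adapts the rejection kernels of [6, 17], and the two-block hypothesis belongs to the secret leakage framework of Brennan and Bresler [5]. The main task specific to our setting is to produce responses that are linear in the covariates on *all* rows, with unknown coefficients.

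**Notation.** The letter $c$ stands for positive universal constants. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, and $\|f\|_\mu$ for the $L^2(\mu)$-norm. A *fresh sign* is an independent uniform element of $\{-1,1\}$. We assume $n,d\ge3$.

## 2 Background and problem formulation

### 2.1 High-dimensional regression under covariate shift

The covariates lie in $[-1,1]^d$, and the regression function $f^\star$ belongs to
$$\mathcal F=\{x\mapsto\langle\theta,x\rangle:\ \|\theta\|_1\le1\}.$$
We observe $n$ labeled pairs and $m$ unlabeled points,
$$x_i\sim P,\qquad y_i=f^\star(x_i)+w_i,\qquad w_i\sim N(0,1),\qquad x_j'\sim Q,$$
where the $x_i$, $w_i$ and $x'_j$ are all independent. An estimator $\hat f$ may be any function, linear or not. Its *risk over a family* of pairs $(P,Q)$ is the supremum of $\mathbb E\|\hat f-f^\star\|_Q^2$ over the family and over $f^\star\in\mathcal F$.

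### 2.2 Conditions on the likelihood ratio

Let $\rho=dQ/dP$. Following [16], we consider the families
$$\mathcal B(B)=\{(P,Q):\rho\le B\},\qquad \mathcal V(V)=\{(P,Q):\mathbb E_P\rho^2\le V^2\}.$$
Since $\mathbb E_P\rho^2=\mathbb E_Q\rho$, we have $\mathcal B(B)\subseteq\mathcal V(\sqrt B)$.

### 2.3 Unweighted versus reweighted least squares

Given weights $a\in\mathbb R^n_+$, consider
$$\hat f_a\in\arg\min_{f\in\mathcal F}\ \sum_{i=1}^n a_i\,(y_i-f(x_i))^2 .$$
The choice $a_i=1/n$ gives the constrained least-squares estimator $\hat f_{\rm ls}$. When $m\ge1$, the reweighted estimator $\hat f_{\rm rw}$ uses a minimizer over $\mathbb R^n_+$ of
$$\Phi(a)=\Big\|\sum_{i=1}^n a_ix_ix_i^\top-\frac1m\sum_{j=1}^m x_j'x_j'^\top\Big\|_\infty+\sqrt{\log d}\,\|a\|_2 .$$
These are convex programs of polynomial size, and none of them involves $\rho$, $B$ or $V$. Solving them to accuracy $1/n$ does not affect the bounds below.

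### 2.4 Efficient estimators and planted cliques

In computational statements $n\to\infty$, and all other parameters are functions of $n$ computable in polynomial time. We assume
$$n^\alpha\le d\le n^{O(1)}\ \text{ for a fixed }\alpha>1,\qquad 0\le m\le n .$$
For $m\ge n$, Theorems 1 and 2 show that there is no gap.

An estimator is *efficient* if a randomized algorithm computes $\hat f(x)$ from the data and $x$ in time polynomial in $n$. Real numbers are read to polynomially many bits. At this precision, the scalar random variables in our reductions can be sampled with exponentially small error, which we ignore.

We call $r_n$ the *optimal efficient rate* over a family if both of the following hold:

- some efficient estimator has risk at most $c\sqrt{\log d}\;r_n$;
- for each $\eta>0$, every efficient estimator has risk at least $n^{-\eta}r_n$ for infinitely many $n$.

For $M\le N$ and $\delta\in(0,1/2)$, define a random graph $G(N,M,\delta)$ on two known blocks of $N$ and $M$ vertices. Include each edge independently with probability $1/2$. Then choose $\lceil N^{1/2-\delta}\rceil$ vertices uniformly from the first block and $\lceil M^{1/2}N^{-\delta}\rceil$ from the second, and join all chosen vertices into one clique.

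**Hypothesis PC.** For every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm finds a clique of size at least $\log^2N$ in $G(N,0,\delta)$ with probability at least $1/2$ for all large $N$.

**Hypothesis PC2.** The same holds for $G(N,M,\delta)$, for every polynomial-time computable $M=M_N\le N$.

Hypothesis PC is a search form of the planted clique conjecture. It follows from the usual detection form, for which see [3, 4, 11]. Hypothesis PC2 is stronger, and we do not know whether it follows from PC. It concerns a secret leakage problem in the sense of [5], and the edges between the blocks form the bipartite planted clique problem of that paper. For the values of $M$ used here, two independent copies of the clique have polynomially small expected overlap. This is the regime conjectured in [5] to be hard.

## 3 Analysis for bounded likelihood ratios

We first identify the statistical limit, then bound the two convex programs, and finally show that no efficient method improves on them. The upper bounds are stated for both families, for use in Section 4.

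### 3.1 Target information is statistically unnecessary

**Theorem 1.**

(a) *There is an estimator, depending only on the labeled sample, whose risk over $\mathcal V(V)$ is at most $cV\log n\sqrt{(\log d)/n}$ for every $V$.*

(b) *If $d\ge\sqrt n$, then every estimator has risk at least $\frac1{32}\min\{1,\sqrt{B/n}\}$ over $\mathcal B(B)$, even if it knows $P$ and $Q$.*

The proof is in Appendix A. Up to logarithms and truncation at one, the minimax rates are therefore $\sqrt{B/n}$ over $\mathcal B(B)$ and $V/\sqrt n$ over $\mathcal V(V)$, whatever the value of $m$.

For comparison, take the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one. Theorem 1 of [16], with regularization $\sqrt{(\log n)/(nB)}$, gives error $c\sqrt{B(\log n)/n}$ when $B\le cn/\log n$. This is the same rate, but it is attained by solving a linear system. The estimator in part (a) uses exhaustive search.

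### 3.2 Guarantees for two convex programs

**Theorem 2.**

(a) *The risk of $\hat f_{\rm ls}$ is at most $cB\sqrt{(\log d)/n}$ over $\mathcal B(B)$, and at most $cV((\log d)/n)^{1/4}$ over $\mathcal V(V)$.*

(b) *The risk of $\hat f_{\rm rw}$ over $\mathcal V(V)$ is at most*
$$c\sqrt{\log d}\,\Big(\frac V{\sqrt n}+\frac1{\sqrt m}\Big).$$
*The same bound holds over $\mathcal B(B)$ with $V=\sqrt B$.*

Section 5.1 contains the proof. Part (a) is the classical slow rate of the Lasso followed by a change of measure. That argument allows all of the source error to fall where the target is concentrated. Theorem 1 shows that such concentration can be avoided with enough computation. We now show that it cannot be avoided efficiently.

### 3.3 Lower bounds for polynomial-time estimators

Let $U$ be uniform on $\{-1,1\}^d$. For $S\subseteq[d]$, let $T_S$ be the product law on $\{-1,1\}^d$ whose coordinates have mean $1/2$ on $S$ and mean $0$ elsewhere. For $0<\pi\le\gamma\le1/2$, let $\mathcal M(\pi,\gamma)$ be the family of pairs
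$$P=(1-\pi)U+\pi T_S,\qquad Q=(1-\gamma)U+\gamma T_S,\qquad S\subseteq[d].$$
In these pairs, a hidden subpopulation is rare in the source and more common in the target. Comparing mixture weights, and using Cauchy–Schwarz for the second bound, we have
$$\rho\le\frac\gamma\pi,\qquad \mathbb E_P\rho^2\le\frac{(1-\gamma)^2}{1-\pi}+\frac{\gamma^2}\pi\le1+\frac{\gamma^2}{\pi}.\tag{1}$$

**Theorem 3.** *Fix a rational $\eta>0$. Let $\pi=n^{-1/2-\eta}$ and $\pi\le\gamma\le1/2$. Suppose that either*

(a) *PC holds and $\gamma m\le n^{-\eta}$, or*

(b) *PC2 holds and $\gamma\sqrt m\le n^{-\eta}$.*

*Then every efficient estimator has risk greater than $2^{-13}\gamma$ over $\mathcal M(\pi,\gamma)$ for infinitely many $n$. This remains true if $\mathcal F$ is restricted to coefficient vectors with $\|\theta\|_\infty\le n^{-1/2}$.*

We prove this theorem in Section 5.2. Together with the previous results, it determines the rate.

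**Corollary 1.** *Under PC2, the optimal efficient rate over $\mathcal B(B)$ is*
$$\Big(1+\min\Big\{\frac nB,\ \frac n{B^2}+m\Big\}\Big)^{-1/2}.\tag{2}$$
*Hypothesis PC suffices when $m\le\sqrt n/B$, and in particular when $m=0$.*

*Proof.* For the upper bound, use whichever of $0$, $\hat f_{\rm ls}$ and $\hat f_{\rm rw}$ has the best guarantee. Note that $\max\{n/B^2,\min\{n/B,m\}\}=\min\{n/B,\max\{n/B^2,m\}\}$.

The rate (2) is the larger of $(1+n/B)^{-1/2}$ and $(1+n/B^2+m)^{-1/2}$. Theorem 1(b) gives the first lower bound. For the second, apply Theorem 3 with
$$\gamma=\min\{\tfrac12,\ B\pi,\ n^{-\eta}m^{-1/2}\}\ \ge\ \tfrac12n^{-\eta}(1+n/B^2+m)^{-1/2}.$$
Here $\gamma\ge\pi$ for large $n$ because $m\le n$, and $\mathcal M(\pi,\gamma)\subseteq\mathcal B(B)$ by (1). If $m\le\sqrt n/B$, then $\gamma m\le n^{-\eta}$, so case (a) applies. Finally, $\eta$ is arbitrary. ∎

The rate has three regimes. For $m\le n/B^2$, target data do not help and $\hat f_{\rm ls}$ is optimal. For $n/B^2\le m\le n/B$, the rate is $m^{-1/2}$, and further labeled data do not help. For $m\ge n/B$, the gap disappears.

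When $m=0$ and $B\ge n^{1/2+\eta}$, we may take $\gamma=1/2$ in Theorem 3. The risk of any efficient estimator then exceeds the constant $2^{-14}$ infinitely often.

### 3.4 Knowing the source distribution does not help

Additional unlabeled *source* samples would eventually reveal $S$ in the family $\mathcal M(\pi,\gamma)$. In the worst case, however, they are no substitute for target samples.

**Corollary 2.** *Assume PC, and let $m=0$ and $B\ge2$. Consider the pairs in $\mathcal B(B)$ for which $P$ is uniform on a list of $2n$ points, and give this list to the estimator. The optimal efficient rate is still $\min\{1,B/\sqrt n\}$.*

The proof is in Appendix B.

## 4 Unbounded likelihood ratios and other norms

Under a moment condition, the gap is present even when the size of the shift does not grow with $n$.

**Corollary 3.** *Let $V^2\ge2$. Under PC2, the optimal efficient rate over $\mathcal V(V)$ is*
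$$\Big(1+\min\Big\{\frac n{V^2},\ \frac{\sqrt n}{V^2}+m\Big\}\Big)^{-1/2}.$$
*Hypothesis PC suffices when $m=0$.*

*Proof.* Argue as in Corollary 1, using Theorem 1(b) with $B=V^2$ and Theorem 3 with $\gamma=\min\{\frac12,\ V\sqrt{\pi/2},\ n^{-\eta}m^{-1/2}\}$. By (1), $\mathbb E_P\rho^2\le1+V^2/2\le V^2$. ∎

For example, let $\chi^2(Q\|P)\le1$ and $m=0$. The minimax rate is then $n^{-1/2}$, as it is without shift, while the optimal efficient rate is $n^{-1/4}$.

The optimality of least squares extends to other measures of shift. Let $\omega:[0,1]\to[0,1]$ be concave and nondecreasing, with $\omega(u)\ge u$. It may depend on $n$, and we assume it is computable in polynomial time.

**Corollary 4.** *Assume PC and let $m=0$. Over the pairs with $Q(A)\le\omega(P(A))$ for all events $A$, the optimal efficient rate is $\omega(n^{-1/2})$. It is attained by $\hat f_{\rm ls}$.*

*Proof.* Let $\Delta=\hat f_{\rm ls}-f^\star$, so that $|\Delta|\le2$. Concavity gives $\omega(u')\le(u'/u)\,\omega(u)$ for $u'\ge u$. By Jensen's inequality and Theorem 2(a) with $B=1$,
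$$\mathbb E\|\Delta\|_Q^2=\mathbb E\int_0^4Q(\Delta^2>s)\,ds\le4\,\omega\big(\mathbb E\|\Delta\|_P^2/4\big)\le c\sqrt{\log d}\;\omega(n^{-1/2}).$$
Conversely, take $\gamma=\min\{1/2,\omega(\pi)\}\ge\frac12n^{-\eta}\omega(n^{-1/2})$. For a pair in $\mathcal M(\pi,\gamma)$, the point $(P(A),Q(A))$ lies in the parallelogram with vertices $(0,0)$, $(\pi,\gamma)$, $(1,1)$ and $(1-\pi,1-\gamma)$. These vertices lie on or below the graph of $\omega$, so the whole parallelogram does. Theorem 3(a) now applies. ∎

**Trace regression.** Let the covariates be $d\times d$ matrices of operator norm at most one, and let the parameter have nuclear norm at most one. Then Corollaries 1, 3 and 4 hold unchanged. The lower bounds follow by restricting to diagonal matrices. For the upper bounds, replace $\|\cdot\|_\infty$ by the operator norm and $xx^\top$ by the Kronecker product $x\otimes x$. The proof of Theorem 2 uses only norm duality, the multiplicativity of both norms under $\otimes$, and inequality (3) below. That inequality holds for the operator norm by [21, Theorem 4.1.1].

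**Uniformly convex norms.** A gap also occurs for $\|\theta\|_r\le1$ and $\|x\|_{r'}\le1$, where $1<r<4/3$ and $r'>4$ is the conjugate exponent. Inequality (3) holds in $\ell_{r'}$ with $r'$ in place of $\log d$, so $m=n$ target samples give the rate $\sqrt{B/n}$ efficiently.

Now let $m=0$ and $B=n^{1/2+\eta}$. In Theorem 3, multiply $x$ by $d^{-1/r'}$ and $\theta$ by $n^{1/(2r')}$, which places both in the required balls. Rescale the responses accordingly, and add Gaussian noise to restore unit variance. Under PC, this gives the lower bound $c(n/d^2)^{1/r'}$. It is polynomially larger than $\sqrt{B/n}$ when $d=\lceil n^\alpha\rceil$ and both $\alpha-1$ and $\eta$ are small.

## 5 Proofs

### 5.1 Proof of Theorem 2

Let $z_i$ be fixed vectors of dimension at most $d^2$, and let $\xi_i$ be independent Rademacher or standard Gaussian variables. The standard maximal inequality gives
$$\mathbb E\Big\|\sum_i\xi_iz_i\Big\|_\infty\le c\sqrt{\log d}\,\Big(\sum_i\|z_i\|_\infty^2\Big)^{1/2}.\tag{3}$$
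By symmetrization, i.i.d. random vectors $Z_1,\dots,Z_k$ of such dimension satisfy
$$\mathbb E\Big\|\frac1k\sum_iZ_i-\mathbb EZ_1\Big\|_\infty\le c\sqrt{\frac{\log d}k\,\mathbb E\|Z_1\|_\infty^2}.\tag{4}$$

Suppose that the weights $a$ depend only on the covariates. Let $\Delta$ be the coefficient vector of $\hat f_a-f^\star$, so that $\|\Delta\|_1\le2$. The optimality of $\hat f_a$ gives
$$\sum_ia_i\langle\Delta,x_i\rangle^2\le2\Big\langle\Delta,\sum_ia_iw_ix_i\Big\rangle\le4\Big\|\sum_ia_iw_ix_i\Big\|_\infty .$$
Write $\Sigma_\mu=\mathbb E_\mu xx^\top$ for a distribution $\mu$, and note that $|\Delta^\top A\Delta|\le4\|A\|_\infty$ for any matrix $A$. Applying (3) conditionally on the covariates, we obtain
$$\mathbb E\|\hat f_a-f^\star\|_\mu^2\le c\sqrt{\log d}\;\mathbb E\|a\|_2+4\,\mathbb E\Big\|\Sigma_\mu-\sum_ia_ix_ix_i^\top\Big\|_\infty.\tag{5}$$

For part (a), take $a_i=1/n$ and $\mu=P$. By (4) and (5), $\mathbb E\|\hat f_{\rm ls}-f^\star\|_P^2\le c\sqrt{(\log d)/n}$. A function $g$ with $|g|\le2$ satisfies $\|g\|_Q^2\le B\|g\|_P^2$ on $\mathcal B(B)$, and $\|g\|_Q^2\le V(\mathbb E_Pg^4)^{1/2}\le2V\|g\|_P$ on $\mathcal V(V)$. Both claims follow.

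For part (b), take $\mu=Q$. By (5), and (4) for the target sample, the risk is at most $c\,\mathbb E\min_a\Phi(a)+c\sqrt{(\log d)/m}$. Bound the minimum by the value at $a_i=\rho(x_i)/n$. Since $\mathbb E_P[\rho\,xx^\top]=\Sigma_Q$, inequality (4) shows that the first term of $\Phi$ has mean at most $c\sqrt{\log d}\,(V/\sqrt n+1/\sqrt m)$. Also $\mathbb E\|a\|_2\le V/\sqrt n$. ∎

### 5.2 Proof of Theorem 3

Suppose that an efficient estimator has risk at most $2^{-13}\gamma$ for all large $n$. We use it to find a large clique.

Fix a rational $\delta>0$ with $\delta\le\min\{\eta/5,1/30\}$ and $\alpha(1-3\delta)>1$. Given $N$, set
$$n=\lfloor N^{1-3\delta}\rfloor,\qquad L=\lceil\log^2N\rceil,\qquad D=\lfloor N/L^2\rfloor,$$
$$p=\frac{\lceil N^{1/2-\delta}\rceil}N,\qquad\kappa=\frac1{2-p},\qquad k_0=\kappa pD,\qquad t=\frac1{2k_0}.$$
Let $M=0$ in case (a), and $M=\lceil mN^\delta\rceil$ in case (b). For large $N$ we have $D\le d$, $M\le N$, and
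$$nt^2\le N^{-\delta/2},\qquad\pi\le pN^{-\delta},\qquad n\pi t\le N^{-\delta}.\tag{6}$$
Indeed, $nt^2=O(L^4N^{-\delta})$, while $\pi/p=O(N^{5\delta/2-\eta(1-3\delta)})=O(N^{-2\delta})$ and $npt\le n/D$.

For $S\subseteq[d]$, let $f_S(x)=t\sum_{j\in S}x_j$. We need responses with regression function $f_S$, but $S$ will be part of the unknown clique. We therefore draw the responses first and adjust the covariates to them. This leads to two laws for a triple $(v,x,y)$, in both of which $v\sim{\rm Ber}(\pi)$.

- The *regression law* $\mathbb L_S$: draw $x\sim U$ if $v=0$ and $x\sim T_S$ if $v=1$. Then draw $y\sim N(f_S(x),1)$.
- The *surrogate law* $\mathbb L'_S$: draw $y\sim N(v/4,1)$. Then draw independent coordinates $x_j\in\{-1,1\}$, with mean zero for $j\notin S$, and for $j\in S$ with mean
$$b+(1-|b|)\,v/2,\qquad\text{where } b=\tanh(ty).\tag{7}$$

**Lemma 1.** *If $|S|=k\ge1$ and $tk\le1$, then*
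$${\rm KL}(\mathbb L'_S\,\|\,\mathbb L_S)\le t^2+\pi\{9t+(tk-\tfrac12)^2\}.$$

Next we define an *ideal experiment* with $n$ source rows, $m$ target rows and $n$ test rows. Draw the following variables independently:

- for each source row, an indicator and a response $(v_i,y_i)$ as in the surrogate law;
- a ${\rm Ber}(\gamma)$ indicator for each target row, and a ${\rm Ber}(p)$ indicator for each test row;
- sets $S_1,\dots,S_L\subseteq[D]$, each containing every element independently with probability $\kappa p$.

Given these variables, draw $L$ matrices of size $(2n+m)\times d$, with all entries independent and in $\{-1,1\}$. In matrix $\ell$, the columns outside $S_\ell$ have mean zero. In the columns of $S_\ell$, source entries have mean (7), and target and test entries have mean equal to half the row's indicator.

**Lemma 2.** *A randomized polynomial-time algorithm maps $G(N,M,\delta)$ to $n$ responses and $L$ matrices, whose test rows are indexed by $n$ fixed vertices. Jointly with suitable unobserved indicators and sets, its output is within total variation distance $o(1)$ of the ideal experiment. The test indicators are the clique memberships of these vertices.*

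The lemmas are proved in Sections 5.2.1 and 5.2.2. We first use them to finish the argument.

**The clique algorithm.** For each $\ell$, run the estimator on the source rows of matrix $\ell$, the responses, and the target rows of matrix $\ell$. Use independent randomness for different $\ell$. A test vertex receives a vote from matrix $\ell$ if the prediction at its row exceeds $1/8$. Output the test vertices with more than $L/2$ votes.

By Lemma 2, it suffices to analyze this algorithm in the ideal experiment. Chernoff's bound shows that, with probability $1-o(1)$,
$$\big||S_\ell|-k_0\big|\le\sqrt{k_0}\,\log N\qquad\text{for all }\ell.$$
Condition on such sets. For large $N$ we then have $t|S_\ell|\le1$ and $(t|S_\ell|-\frac12)^2\le t\log^2N$. In particular $f_{S_\ell}\in\mathcal F$, and its coefficients are at most $t\le n^{-1/2}$.

**One vote.** Fix $\ell$ and write $S=S_\ell$. The source data are i.i.d. from $\mathbb L'_S$. The target rows are independent of them, and i.i.d. from $(1-\gamma)U+\gamma T_S$. By Lemma 1 and (6),
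$$n\,{\rm KL}(\mathbb L'_S\|\mathbb L_S)\le nt^2+n\pi t\,(9+\log^2N)=o(1).$$
By Pinsker's inequality, the estimator's input is therefore within total variation distance $o(1)$ of a genuine instance from $\mathcal M(\pi,\gamma)$ with $f^\star=f_S$.

On the genuine instance, the risk bound and the inequality $1-\gamma\ge\gamma$ give
$$\mathbb E\|\hat f-f_S\|_U^2+\mathbb E\|\hat f-f_S\|_{T_S}^2\le2^{-13}.$$
The function $f_S$ has mean $0$ under $U$ and mean $1/4+o(1)$ under $T_S$. Its variance under either law is at most $t$. With probability $1-o(1)$, it is thus within $1/16$ of $0$ or of $1/4$, respectively. A wrong decision at threshold $1/8$ then forces $|\hat f-f_S|\ge1/16$. By Markov's inequality, the error probabilities on a fresh $U$-row and a fresh $T_S$-row sum to at most $1/32+o(1)$. In the ideal experiment, their sum is therefore at most $1/16$ for large $N$.

**The majority.** Let $\mathcal G$ be generated by the responses and by the source and target indicators. Let $e_\ell$ be the sum of the two error probabilities for matrix $\ell$, conditionally on $\mathcal G$. Since $\mathbb Ee_\ell\le1/16$, we have $L^{-1}\sum_\ell e_\ell\le1/4$ with probability at least $3/4$.

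Condition on such an outcome of $\mathcal G$ and on the test indicators. The matrices are now independent, and matrix $\ell$ errs on a given test vertex with probability at most $e_\ell$. By Hoeffding's inequality, the majority errs on that vertex with probability at most $e^{-L/8}$. Since $ne^{-L/8}=o(1)$, the output is exactly the set of test vertices in the clique, with overall probability at least $3/4-o(1)$.

The size of this set is binomial with mean $np\ge N^{1/2-4\delta}/2$. It exceeds $\log^2N$ with probability $1-o(1)$. This contradicts PC in case (a) and PC2 in case (b). ∎

#### 5.2.1 Proof of Lemma 1

Let $Z=\sum_{j\in S}x_j$. The indicator $v$ has the same law in both models, so we bound the two conditional divergences. All expectations are under the surrogate law.

**Case $v=0$.** With respect to $U\times N(0,1)$, the regression law has density $\exp(tyZ-t^2Z^2/2)$. The surrogate law has density
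$$\prod_{j\in S}\big(1+x_j\tanh(ty)\big)=\frac{e^{tyZ}}{\cosh^k(ty)} .$$
The factors $e^{tyZ}$ cancel, so the divergence equals $\mathbb E[t^2Z^2/2-k\log\cosh(ty)]$. We have $\mathbb EZ^2\le k+k^2t^2$ and $\log\cosh z\ge z^2/2-z^4/12$. The divergence is therefore at most $t^4k^2/2+kt^4/4\le t^2$.

**Case $v=1$.** Let $\mu(y)$ be the mean (7). Then $|\mu(y)-\frac12|\le\frac32t|y|$, and $\mathbb Ey^2=17/16$. Let $\nu=T_S\times N(1/4,1)$, and write $\mathbb L$ and $\mathbb L'$ for the two conditional laws. Bounding the divergence of each coordinate by its $\chi^2$-divergence gives
$$\mathbb E\log\frac{d\mathbb L'}{d\nu}\le\frac43\,k\,\mathbb E\big(\mu(y)-\tfrac12\big)^2\le4t .$$
With $R=tZ-\frac14$, we also have
$$\log\frac{d\nu}{d\mathbb L}=-\big(y-\tfrac14\big)R+\frac{R^2}2,\qquad\mathbb E[R\mid y]=\tfrac12\big(tk-\tfrac12\big)+tk\big(\mu(y)-\tfrac12\big).$$
Since $y-\frac14$ is centered, $|\mathbb E(y-\frac14)R|\le\frac32t\,\mathbb E\big[|y|\,|y-\frac14|\big]\le2t$. Since ${\rm var}(R\mid y)\le t^2k\le t$, we have $\mathbb ER^2\le t+\frac12(tk-\frac12)^2+5t^2$. Adding these bounds and using $t\le1$, the divergence is at most $9t+(tk-\frac12)^2$. ∎

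#### 5.2.2 Proof of Lemma 2

**Step 1: A sign matrix.** In the first block, reserve $n$ source vertices, $n$ test vertices and $L$ groups of $D$ column vertices, all disjoint. In case (b) with $m\ge1$, also reserve $m$ target vertices in the second block. The fraction of clique vertices in that block is
$$p'=\frac{\lceil M^{1/2}N^{-\delta}\rceil}M\ge(2m)^{-1/2}N^{-3\delta/2}\ge\gamma$$
for large $N$. The last inequality uses $\gamma\sqrt m\le n^{-\eta}$ and $\eta(1-3\delta)\ge4\delta$.

For an urn with balls of two colors, the color sequences obtained by sampling with and without replacement differ in total variation by at most a constant times the sampled fraction [9]. We have reserved an $o(1)$ fraction of each block. At a cost of $o(1)$, we may thus assume that the reserved vertices belong to the clique independently, with probability $p$ or $p'$ according to their block.

Form the $\pm1$ adjacency matrix between the row vertices and the column vertices, with $+1$ for an edge. Replace each entry by a fresh sign with probability $1/2$. Given the memberships, the entries are independent. An entry has mean $1/2$ if both of its vertices are in the clique, and mean zero otherwise.

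**Step 2: Responses and rows.** Draw $y_1,\dots,y_n$ i.i.d. from $(1-\pi)N(0,1)+\pi N(1/4,1)$, independently of the graph. Let $\lambda(y)$ be the posterior probability of the second component. Then process the rows independently:

- keep source row $i$ with probability $\min\{1,\lambda(y_i)/p\}$;
- in case (b), keep each target row with probability $\gamma/p'$;
- keep every test row.

Replace each row that is not kept by fresh signs. In case (a), let all $m$ target rows consist of fresh signs. Define the indicator of a row to be one if the row is kept and its vertex is in the clique, and zero otherwise.

For a source row, $\mathbb P(v_i=1\mid y_i)=\min\{p,\lambda(y_i)\}$. We have $\lambda(y)\le2\pi e^{y/4}$. By (6), for large $N$ this is at most $p$ whenever $y\le3\sqrt{\log N}$, and all responses satisfy that bound with probability $1-o(1)$. The pairs $(v_i,y_i)$ therefore have their ideal joint law up to an error of $o(1)$. The target indicators have exactly their ideal law in case (b), and are within $\gamma m=o(1)$ of it in case (a).

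**Step 3: Columns.** It remains to tilt the clique columns toward the responses while leaving the other columns uniform. Let $b_i=\tanh(ty_i)$ and
$$\Lambda(z)=\prod_{i=1}^n(1+b_iz_i),\qquad z\in\{-1,1\}^n.$$
This is the density, relative to the uniform law, of independent signs with means $b_i$. Process the columns independently.

- With probability $\kappa$, *retain* the column. Independently for each $i$, overwrite its $i$th source entry by ${\rm sign}(b_i)$ with probability $|b_i|$.
- Otherwise, *discard* the column. Draw new source entries from the density proportional to $(2-\Lambda)_+$, and use fresh signs for its target and test entries.

To sample the latter density, accept a uniform $z$ with probability $(1-\Lambda(z)/2)_+$. Each attempt succeeds with probability at least $1/2$, so stopping after $N$ attempts causes an exponentially small error.

Let $S_\ell$ be the set of retained clique columns in group $\ell$. Each column belongs to $S_\ell$ with probability $\kappa p$, independently of the other columns and of the row variables. Condition on these sets, the responses and the row indicators. The columns are then independent, and those in $S_\ell$ have exactly their ideal law.

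A column outside $S_\ell$ was retained with conditional probability
$$\frac{\kappa(1-p)}{1-\kappa p}=\frac12 .$$
Whether or not it was retained, its target and test entries are uniform and independent of its source entries. Write $\mathbb E_0$ for expectation under the uniform law, and let $\zeta=\mathbb E_0(\Lambda-2)_+$. The source entries have density
$$\frac12\Lambda+\frac12\cdot\frac{(2-\Lambda)_+}{1+\zeta}.$$
Since $\frac12\Lambda+\frac12(2-\Lambda)=1$, this law is within total variation distance $\zeta$ of uniform.

With probability $1-o(1)$ we have $\sum_iy_i^2\le2n$, and then $s:=\sum_ib_i^2\le2N^{-\delta/2}$ by (6). Let $\mathbb P_\Lambda$ be the law with density $\Lambda$, under which $\sum_ib_iz_i$ has mean $s$. Since $\Lambda(z)\le\exp(\sum_ib_iz_i)$, Hoeffding's inequality gives, for large $N$,
$$\zeta\le\mathbb P_\Lambda(\Lambda>2)\le\mathbb P_\Lambda\Big(\sum_ib_iz_i>\log2\Big)\le e^{-(\log2-s)^2/(2s)}\le e^{-N^{\delta/2}/16}.$$
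There are at most $N$ columns, so the total error is $o(1)$. Finally, append $d-D$ columns of fresh signs to each group. ∎

## 6 Discussion

For bounded kernels and for $\ell_1$-bounded linear models, the statistical cost of a $B$-bounded shift is the same factor $B$ in sample size. In both cases, this limit can be reached with no information about the target. The two classes differ in computation. Under the planted clique conjecture, an efficient source-only method for the $\ell_1$-ball pays $B^2$. Under its two-block version, balancing weights recover the loss at the best possible rate in $m$. Target data can therefore be necessary even in a well-specified convex model.

Several questions remain. Our sharp dependence on $m$ uses PC2, while PC alone gives a lower bound with $1/m$ in place of $1/\sqrt m$. We have fixed the noise level at one and assumed $d\ge n^\alpha$ with $\alpha>1$; the efficient rates in other regimes are open. Finally, we have shown a gap for $\ell_r$-balls with $r<4/3$, and there is none for bounded shifts at $r=2$. It would be interesting to locate the transition, and more generally to identify the norms for which the guarantee of [16] can be attained efficiently.

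## A Proof of Theorem 1

### A.1 Upper bound

We construct an estimator satisfying
$$\mathbb E\int(\hat f-f^\star)^4\,dP\le c\,\frac{\log^2n\,\log d}n.\tag{8}$$
Part (a) then follows from Cauchy–Schwarz. The construction combines Maurey's sparsification, tests on disagreement regions as in [1], and Lepski's method of intersecting intervals.

**Step 1: One scale.** Fix $\epsilon\in(0,1)$ and let $s=\lceil6\epsilon^{-2}\log n\rceil$. Let $\mathcal C$ be the set of averages of $s$ functions, each of which is zero or a signed coordinate. Put
$$H=\log|\mathcal C|+2\log n\le c\,\epsilon^{-2}\log n\,\log d.$$
The function $f^\star$ is a convex combination of zero and the signed coordinates. Sample $s$ of them according to this combination. Hoeffding's inequality and Fubini's theorem show that some fixed $g^\star\in\mathcal C$ satisfies $P(|g^\star-f^\star|>\epsilon)\le2n^{-3}$.

For $g,h\in\mathcal C$, define
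$$\tau_{g,h}={\rm sign}(h-g)\,\mathbf 1\{|h-g|>5\epsilon\},\qquad N_{g,h}=\sum_i|\tau_{g,h}(x_i)|.$$
Call $g$ *admissible* if
$$\sum_i\tau_{g,h}(x_i)\,(y_i-g(x_i))\le2\epsilon N_{g,h}+\frac H{2\epsilon}\qquad\text{for all }h\in\mathcal C.\tag{9}$$
Let $\hat g$ be the first admissible element in a fixed ordering, or zero if there is none.

With probability at least $1-4n^{-2}$, the following three statements hold.

1. We have $|g^\star(x_i)-f^\star(x_i)|\le\epsilon$ for all $i$.
2. For all $h$, we have $\sum_i\tau_{g^\star,h}(x_i)w_i\le\sqrt{2HN_{g^\star,h}}\le\epsilon N_{g^\star,h}+H/(2\epsilon)$.
3. For all $h$, we have $np_h\le2N_{g^\star,h}+2H$, where $p_h=P(|h-g^\star|>5\epsilon)$.

The second statement follows from the Gaussian tail bound and a union bound. The third follows from $\mathbb Ee^{-N_{g^\star,h}}\le e^{-np_h/2}$, Markov's inequality and a union bound.

By the first two statements, $g^\star$ is admissible, and hence so is $\hat g$. Add (9) for the pairs $(\hat g,g^\star)$ and $(g^\star,\hat g)$. The responses cancel, leaving
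$$5\epsilon N_{g^\star,\hat g}\le4\epsilon N_{g^\star,\hat g}+H/\epsilon.$$
Thus $N_{g^\star,\hat g}\le H/\epsilon^2$, and the third statement gives $p_{\hat g}\le4H/(n\epsilon^2)$. Consequently,
$$\mathbb E\,P(|\hat g-f^\star|>6\epsilon)\le c\,\frac{\log n\,\log d}{n\epsilon^4}.\tag{10}$$

**Step 2: Combining scales.** Let $\epsilon_j=2^{-j}$ and $J=\lceil\frac14\log_2n\rceil$. For $1\le j\le J$, let $\hat g_j$ be the estimate at scale $\epsilon_j$, and set
$$I_j(x)=[\hat g_j(x)-6\epsilon_j,\ \hat g_j(x)+6\epsilon_j],\qquad I_0(x)=[-1,1].$$
Define $\hat f(x)$ as the midpoint of the last nonempty intersection $I_0(x)\cap\dots\cap I_j(x)$. If $f^\star(x)$ lies in each of $I_0(x),\dots,I_j(x)$, then $|\hat f(x)-f^\star(x)|\le12\epsilon_j$. Considering the first interval that misses $f^\star(x)$, we obtain
$$(\hat f(x)-f^\star(x))^4\le(12\epsilon_J)^4+\sum_{j=1}^J(24\epsilon_j)^4\,\mathbf 1\{f^\star(x)\notin I_j(x)\}.$$
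Integrating and applying (10) proves (8). ∎

### A.2 Lower bound

As in [16], take $Q=U$ and $P=U/B+(1-1/B)\delta_0$, where $\delta_0$ is the point mass at the origin. Let $k=\lceil\sqrt{n/B}\rceil\le d$, and consider $\theta\in\{\pm1/(2k)\}^k\times\{0\}^{d-k}$.

Two such vectors that differ in one coordinate give data laws with Kullback–Leibler divergence $n/(2Bk^2)\le1/2$. Their total variation distance is therefore at most $1/2$. The coordinates are orthonormal in $L^2(Q)$, so Bessel's inequality and Assouad's lemma bound the risk below by
$$k\cdot\frac1{4k^2}\cdot\frac14=\frac1{16k}\ge\frac1{32}\min\{1,\sqrt{B/n}\}.\qquad∎$$

## B Proof of Corollary 2

The upper bound is Theorem 2(a). For the lower bound, suppose that an efficient estimator that is given the list has risk $r$. We build an efficient estimator that uses only $2n-1$ labeled samples and has risk at most $4r\lceil\log n\rceil+1/n$ over $\mathcal B(B/2)$, for large $n$. Corollary 1 then gives the claim.

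Let $C=\lceil\log n\rceil$. Append $C-1$ independent standard Gaussians to each response, and apply an orthogonal matrix whose first column has all entries $C^{-1/2}$. This is the Gaussian cloning of [6]. It produces $C$ independent responses at each $x_i$, with mean $f^\star(x_i)/\sqrt C$ and variance one.

Given a query point, call it $x_{2n}$, and let $\hat P$ be the empirical law of $x_1,\dots,x_{2n}$. Draw $n$ indices independently and uniformly from $[2n-1]$, and give each draw an unused response. If some index occurs more than $C$ times, output zero. This has probability at most $2n/(C+1)!\le1/n$ for large $n$. Otherwise, run the given estimator on these data and the sorted list, and output $\sqrt C$ times its prediction at $x_{2n}$.

Compare this procedure with a symmetric experiment. There, $x_1,\dots,x_{2n}$ are i.i.d. from $P$, the indices are uniform on $[2n]$, and the regression function is $f^\star/\sqrt C$. Let $\Delta$ be the error function of the given estimator in that experiment. The indices avoid $2n$ with probability at least $1/2$, independently of the covariates. By a change of measure and exchangeability, our risk is therefore at most
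$$\frac1n+2C\,\mathbb E\big[\rho(x_{2n})\Delta(x_{2n})^2\big]=\frac1n+2C\,\mathbb E\int\rho\,\Delta^2\,d\hat P .$$
Let $W=\int\rho\,d\hat P$. The probability measure $(1+\rho)\hat P/(1+W)$ has likelihood ratio at most $1+B/2\le B$ with respect to $\hat P$. Given the list, the last integral thus has mean at most $(1+W)r$. Since $\mathbb EW=1$, our risk is at most $4Cr+1/n$. ∎
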